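# Representing points of infinite totally unimodular systems with quadratically many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection of a point of a compact convex set in $\mathbb R^\infty$ onto its first $N$ coordinates is a mixture of at most $N+1$ extreme points of the projected set. That mixture need not come from any representation of the point itself. We ask how many values, or *scenarios*, a representation of the whole point must show on the first $N$ coordinates. For a countable totally unimodular system with integer right-hand side and bounds, we prove that every feasible point is the mean of a random integer solution with at most $5N^2$ scenarios, for all $N$ at once. If the variables lie between zero and one, the integer solutions are extreme points. The quadratic order is best possible. For deterministic dynamic programs, the exact worst case along a prescribed list of coordinates is $1+N(N+1)/2$. Exponentially many scenarios can be necessary if total unimodularity is weakened to integrality of the projections, or if the $N$ coordinates are chosen after the representation. We give an application to multi-product production planning.

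**Key words.** Extreme points, projections, Carathéodory's theorem, infinite dimensional total unimodularity, randomized rounding.

## 1 Introduction

A fractional plan for an infinite horizon problem is often carried out by drawing an integer plan at random, so that every decision has its prescribed mean. Whoever must prepare for the outcome usually sees only some of the decisions, and would like them to have few possible joint values. A supplier, for example, sees total production in each period but not its division among products.

Let $S\subseteq\mathbb R^\infty$ be a compact convex set of nonnegative vectors, with extreme points $E$. Let $E_N$ be the set of extreme points of its projection onto the first $N$ coordinates. Cross, Romeijn, and Smith (1998) showed that each member of $E_N$ lifts to a member of $E$, and that $E_N$ converges to $\overline E$. They deduced that compact, lower block-triangular, totally unimodular systems with integer data and extendable truncations have integer extreme points.

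Extreme points lift, but mixtures of them need not lift to mixtures with a prescribed mean. Suppose $S$ consists of the nonnegative $n\times n$ matrices with entries summing to one, and its first $2n$ coordinates record the row and column sums. A positive matrix has just one representation by extreme points. That representation takes $n^2$ values on the first $2n$ coordinates, although Carathéodory's theorem represents the projected point with at most $2n+1$. This raises our question: *how small can the projections of a single representation of a point of $S$ be?*

For totally unimodular systems with integer data, the worst-case answer is of order $N^2$. Theorem 4.1 gives one random integer solution, with the prescribed mean, whose first $N$ coordinates take at most $5N^2$ values for every $N$. The coordinates may be taken along any list fixed in advance. The bound improves to $N^2-N+2$ for network flows and to $1+N(N+1)/2$ for deterministic dynamic programs. An equipment replacement problem attains the last bound for every $N$ (theorem 4.3). No polynomial bound follows from integrality of the projections alone (theorem 4.4), and none holds for all sets of $N$ coordinates at once (theorem 4.5). We do not determine the best constant for general totally unimodular systems.

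The existence of representations by integer solutions is classical for finite systems (see Schrijver, 1986, and, for their use as lotteries, Budish, Che, Kojima, and Milgrom, 2013). Integrality of extreme points is known for infinite doubly stochastic matrices (Kendall, 1960) and for infinite network flows (Romeijn, Sharma, and Smith, 2006). Two earlier lines of work come closest to our question. Gijswijt and Regts (2012) proved an integer Carathéodory theorem for totally unimodular polyhedra and their projections. Applied to the polyhedron, it gives a bound that grows with the full dimension; applied to a projection, it represents only the projected point. Heller (1957) bounded the number of distinct columns of a totally unimodular matrix by a quadratic in the number of rows (see Nill, 2024, for refinements). This gives a quadratic answer when, as above, the observed coordinates are totally unimodular functions of a point in a standard simplex, so that there is no representation to choose. We know of no earlier polynomial bound in $N$ alone for general totally unimodular systems, even finite ones with a single fixed $N$.

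Our method is to count how often the projection of a face can change along a chain of faces. For network flows, each change produces a new algebraically independent principal minor of an $N\times N$ matrix. The argument uses the symbolic determinant of Edmonds (1967), and is in the spirit of Kratsch and Wahlström (2020), who use linear representations of networks to obtain bounds depending only on the number of terminals. We reach the general case through the decomposition theorem of Seymour (1980), whose tree form was put to a different polyhedral use by Aprile and Fiorini (2022). Section 2 gives the framework, section 3 treats finite systems, and section 4 contains the infinite dimensional results, the lower bounds, and the application.

## 2 Mathematical framework

### 2.1 Lotteries and scenarios

Give $\mathbb R^\infty$ the product topology. Write $p_J$ for the projection onto a set $J$ of coordinates, and $p_N$ when $J=\{1,\dots,N\}$. We consider sets

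$$S=\Big\{x\in\mathbb R^\infty:\ 0\le x\le u,\quad \sum_j|a_{ij}|x_j<\infty\ \text{ and }\ \sum_j a_{ij}x_j=b_i\ \text{ for } i=1,2,\dots\Big\},\tag{1}$$

where each $b_i$ is an integer and each $u_j$ is a nonnegative integer or $\infty$. The matrix $A=(a_{ij})$ is *totally unimodular* if all its finite minors belong to $\{0,1,-1\}$. Its rows may have infinitely many nonzero entries. Finite systems are included by padding with zeros.

**Definition 2.1** *A* lottery *for $x\in S$ is a random vector $Z$ that is almost surely an integer point of $S$ and satisfies $\mathbf EZ_j=x_j$ for all $j$. Its* scenarios *on a finite set $J$ are the values that $p_J(Z)$ takes with positive probability. Their number is denoted $\kappa(Z,J)$.*

A *list* is a sequence $j_1,j_2,\dots$ of distinct coordinates, and we put $J_N=\{j_1,\dots,j_N\}$. A list need not contain every coordinate.

We call (1) a *network system* if $A$ has entries $0,\pm1$ and each column contains at most one $+1$ and at most one $-1$. A *deterministic dynamic program* is the following special case. The nodes are $0,1,2,\dots$, every arc leads to a higher node, and finitely many arcs leave each node. The set $S$ consists of the nonnegative flows that send one unit out of node $0$ and are conserved at every other node.

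### 2.2 Regular spaces

Let $G$ be a finite set. A subspace $L\subseteq\mathbb R^G$ is *regular* if it is the row space of a totally unimodular matrix. A directed graph with arc set $G$ gives two examples. Its *circulations* are the real flows conserved at every node. Its *tensions* are the vectors with value $h_w-h_v$ on each arc $(v,w)$, for some node potentials $h$.

**Definition 2.2** *A* rounding *of a vector $x$ in a subspace $L$ is a vector $z\in L$ with $z_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ for all $e$. A* random rounding *of $x$ is a random vector with mean $x$ whose values are roundings of $x$.*

For regular $L$, let $M(L)$ be the column matroid of a matrix with row space $L$. This matroid is binary. We regard its *cycles* and *cocycles* (disjoint unions of circuits and of cocircuits) as vectors over $GF(2)$; the two families are orthogonal complements. Tension spaces have graphic matroids, and circulation spaces have cographic matroids. We use four standard facts, due to Tutte, Hoffman and Kruskal, and Camion (see Tutte, 1965; Schrijver, 1986; Oxley, 2011).

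- **(R1)** A subspace is regular if and only if each of its nonzero vectors of minimal support is a multiple of a $0,\pm1$ vector.
- **(R2)** The intersection of a regular space with a box having finite integer bounds has integer vertices. Hence every vector in a regular space has a random rounding.
- **(R3)** The cocycles of $M(L)$ are the reductions modulo 2 of the integer vectors of $L$. Each is the support of a $0,\pm1$ vector of $L$.
- **(R4)** Two regular spaces with the same matroid differ only by sign changes of coordinates.

We also use Seymour's theorem in the form due to Dinitz and Kortsarz (2014); see Fomin, Golovach, Lokshtanov, and Saurabh (2016, theorem 2).

**Theorem 2.3** *Let $L\subseteq\mathbb R^G$ be regular. There is a finite tree whose nodes $v$ carry regular matroids $M_v$ on sets $G_v$, such that:*

*(i) each $M_v$ is graphic, cographic, or obtained from the rank five matroid $R_{10}$ by deleting elements and adding parallel elements;*

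*(ii) distinct nonadjacent nodes share no elements, and adjacent nodes share no element, one element, or three elements forming a circuit in both matroids;*

*(iii) $G$ is the set of unshared elements, and the cycles of $M(L)$ are the sums $\sum_v c_v$ over $GF(2)$ that vanish on all shared elements, where $c_v$ is a cycle of $M_v$.*

## 3 Scenarios of finite systems

In this section the coordinates are numbered $1,\dots,n$ in an arbitrary order, and $1\le N\le n$. The first lemma follows the usual proof of Carathéodory's theorem, choosing vertices by a fixed order as in a pulling triangulation (Stanley, 1980). The lexicographic order lets one choice serve every $N$.

**Lemma 3.1** *Let $Q$ be a polytope and let $\psi$ map its vertices into $\mathbb R^n$. For a nonempty face $F$, put*

$$\Pi_N(F)=\{p_N(\psi(w)): w\text{ is a vertex of }F\}.$$

*Suppose that, for each $N$, at most $\ell(N)$ distinct sets $\Pi_N(F)$ occur along any chain of nonempty faces. Then every $q\in Q$ is the mean of a random vertex $W$ such that $p_N(\psi(W))$ takes at most $\ell(N)$ values, for every $N$.*

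**Proof:** Put $q_1=q$. Given $q_k$, let $F_k$ be the smallest face containing it, and choose a vertex $w_k$ of $F_k$ with $\psi(w_k)$ lexicographically least. Stop if $q_k=w_k$. Otherwise, extend the segment from $w_k$ through $q_k$ to a point $q_{k+1}$ on the relative boundary of $F_k$.

The faces decrease strictly, so the process stops, and $q$ is a convex combination of the $w_k$. For every $N$, the vector $p_N(\psi(w_k))$ is the lexicographically least member of $\Pi_N(F_k)$. It therefore takes at most $\ell(N)$ values as $k$ varies. □

When $\psi$ is not specified, it is the identity.

**Lemma 3.2** *A nonnegative unit flow from a source to a sink in a finite acyclic network is the mean of a random path with at most $1+N(N+1)/2$ scenarios on the first $N$ arcs, for every $N$.*

**Proof:** The unit flows form a polytope whose vertices are the source-sink paths. Each face is obtained by forbidding some arcs.

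Fix $N$, and name the first $N$ arcs $e_1,\dots,e_N$ according to a topological order of their tails. Let $K$ be the directed graph on $0,\dots,N+1$ with an arc $(i,j)$ whenever $i<j$. Encode the use of exactly $e_{i_1},\dots,e_{i_r}$, where $i_1<\dots<i_r$, by the path $0,i_1,\dots,i_r,N+1$ of $K$.

For a face $F$, let $H$ be the union of the paths encoding members of $\Pi_N(F)$. Each arc $(i,j)$ of $H$ is witnessed by a path, possibly empty, from the head of $e_i$ to the tail of $e_j$. This path is allowed in $F$ and avoids $e_1,\dots,e_N$. (For $i=0$ it starts at the source, and for $j=N+1$ it ends at the sink.) Concatenating witnesses and the arcs $e_i$ between them shows that every path of $H$ from $0$ to $N+1$ encodes a member of $\Pi_N(F)$.

Thus $\Pi_N(F)$ corresponds to the vertex set of a face of the unit flow polytope of $K$. That polytope has dimension $\binom{N+2}{2}-(N+1)=N(N+1)/2$. A chain of its nonempty faces has at most $1+N(N+1)/2$ members, so lemma 3.1 applies. □

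For tensions, the familiar device of a common random shift suffices (compare Bertsimas, Teo, and Vohra, 1999).

**Lemma 3.3** *Every vector in a tension space has a random rounding with at most $2N$ scenarios on the first $N$ arcs, for every $N$.*

**Proof:** Let $h$ be a potential for the vector, and let $U$ be uniform on $[0,1)$. Give the arc $(v,w)$ the value $\lfloor h_w+U\rfloor-\lfloor h_v+U\rfloor$. This is a random rounding, and it depends only on $U$ modulo 1. Its first $N$ coordinates change only when $h_v+U$ crosses an integer for one of at most $2N$ nodes $v$. These values of $U$ divide the circle into at most $2N$ intervals. □

Circulations require a different argument.

**Lemma 3.4** *Every vector in a circulation space has a random rounding with at most $N^2-N+2$ scenarios on the first $N$ arcs, for every $N$.*

**Proof:** Let $x$ belong to the circulation space $L$, and put

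$$Q=\{y\in[0,1]^n:\lfloor x\rfloor+y\in L\}.$$

By (R2), the vertices of $Q$ are its $0,1$ points. A random vertex $W$ with mean $x-\lfloor x\rfloor$ gives the random rounding $\lfloor x\rfloor+W$. By lemma 3.1, it suffices to fix $N$ and show that any chain $F_1\supset\dots\supset F_K$ of nonempty faces with distinct sets $\Pi_N(F_k)$ has $K\le N^2-N+2$.

*Step 1: determinants detect scenarios.* Let a $0,1$ vector $y$ assign the arc $e$ to its tail if $y_e=0$, and to its head if $y_e=1$. The number of arcs assigned to a node is its outdegree plus the net inflow of $y$. Hence $y\in Q$ exactly when each node $v$ receives a certain fixed number $\beta_v$ of arcs. These are nonnegative integers with sum $n$.

Take $n$ columns, of which $\beta_v$ belong to node $v$. Let $a_{e,0}$ be a row with indeterminates in the columns belonging to the tail of $e$, and zeros elsewhere. Define $a_{e,1}$ in the same way using the head. All the indeterminates are distinct. For $\pi\in\{0,1\}^N$, let $B_\pi$ be the matrix whose row $e$ is

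$$a_{e,\pi_e}\quad\text{if } e\le N,\qquad\qquad a_{e,0}+a_{e,1}\quad\text{if } e>N,$$

and put $D_\pi=\det B_\pi$. A term in the expansion of $D_\pi$ consists of a vertex $y$ with $p_N(y)=\pi$, together with a bijection sending each arc to a column of its assigned node. Different terms have different monomials, so nothing cancels.

Call $(e,s)$ *allowed* in $F_k$ if some vertex of $F_k$ has $y_e=s$. Faces of $Q$ are obtained by fixing coordinates, so the vertices of $F_k$ are exactly the vertices of $Q$ that use only allowed pairs. Let $\sigma_k$ be the substitution setting the indeterminates of $a_{e,s}$ to zero whenever $(e,s)$ is not allowed in $F_k$. Then

$$\sigma_k(D_\pi)\ne0\iff\pi\in\Pi_N(F_k),\tag{2}$$

and $\sigma_l\sigma_k=\sigma_l$ for $l\ge k$.

*Step 2: the chain gives independent ratios.* Choose $\pi^k\in\Pi_N(F_k)\setminus\Pi_N(F_{k+1})$ for $k<K$, and $\pi^K\in\Pi_N(F_K)$. Put $g_k=D_{\pi^k}/D_{\pi^K}$ for $k<K$. These ratios lie in the ring of fractions whose denominators are not annihilated by $\sigma_K$. Every $\sigma_k$ extends to an endomorphism of this ring. By (2),

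$$\sigma_k(g_k)\ne0,\qquad \sigma_{k+1}(g_k)=0.$$

We show by downward induction on $k$ that $\sigma_k(g_k),\dots,\sigma_k(g_{K-1})$ are algebraically independent over $\mathbb Q$. For $k=K$ the family is empty. For $k<K$, suppose a nonzero polynomial $P$ vanishes on the family. Since $\sigma_k(g_k)\ne0$, we may assume that $P$ is not divisible by its first variable. Applying $\sigma_{k+1}$ gives the nontrivial relation

$$P\big(0,\sigma_{k+1}(g_{k+1}),\dots,\sigma_{k+1}(g_{K-1})\big)=0,$$

contrary to the induction hypothesis. The case $k=1$ implies that $g_1,\dots,g_{K-1}$ are themselves algebraically independent.

*Step 3: the ratios are principal minors.* Put $B=B_{\pi^K}$. Let $C$ be the $N\times N$ matrix whose row $e$ consists of the first $N$ entries of $a_{e,1-\pi^K_e}B^{-1}$. Row $e$ of $B_\pi B^{-1}$ is the $e$-th unit vector unless $e\le N$ and $\pi_e\ne\pi^K_e$. Hence $D_\pi/D_{\pi^K}$ is the principal minor of $C$ on $\{e:\pi_e\ne\pi^K_e\}$.

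At most $N^2-N+1$ principal minors of an $N\times N$ matrix can be algebraically independent. This is classical (see Lin and Sturmfels, 2009), and the reason is short. For a matrix of indeterminates, conjugation by a diagonal matrix preserves all principal minors and can make the $N-1$ off-diagonal entries of the first row equal to one. The minors therefore lie in a field generated by $N^2-N+1$ elements. Any $N^2-N+2$ of them satisfy a nontrivial polynomial identity over $\mathbb Q$, and this identity also holds for $C$.

It follows that $K-1\le N^2-N+1$. □

We next combine these cases. A *tree of spaces* is a finite tree with a regular space $L_v\subseteq\mathbb R^{G_v}$ at each node, subject to two conditions. Distinct nonadjacent nodes have disjoint coordinate sets. The *interface* $G_v\cap G_w$ of an edge has zero, one, or three elements, and in the last case the three coordinates sum to zero on both $L_v$ and $L_w$. Put

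$$\hat G=\bigcup_vG_v,\qquad \hat L=\{y\in\mathbb R^{\hat G}:p_{G_v}(y)\in L_v\text{ for all }v\}.$$

Finitely supported distributions on the $L_v$ that agree on every interface are the marginals of a distribution on $\hat L$. To obtain it, sample at a root, and then sample at each child conditionally on the interface with its parent (compare Vorob'ev, 1962). We call this *gluing*. For random roundings, agreement is automatic.

**Lemma 3.5** *Let $\hat x\in\hat L$, and for each $v$ choose any random rounding of $p_{G_v}(\hat x)$ in $L_v$. On each interface, the two adjacent random roundings have the same distribution and take at most three values.*

**Proof:** This is clear for interfaces with at most one element. On an interface with three elements, the fractional parts of $\hat x$ sum to some $c\in\{0,1,2\}$. A rounding adds to $\lfloor\hat x\rfloor$ a $0,1$ vector with exactly $c$ ones. There are at most three such vectors, and they are affinely independent. Their probabilities are therefore determined by the mean. □

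The next lemma translates theorem 2.3 into real coordinates.

**Lemma 3.6** *For every regular $L\subseteq\mathbb R^G$ there is a tree of spaces such that $G$ is the set of unshared coordinates, $L=p_G(\hat L)$, and each $L_v$ is a tension space, a circulation space, or a space of dimension at most five.*

**Proof:** Take the tree of theorem 2.3, and choose a regular space $L_v$ of the required kind with $M(L_v)=M_v$. The coordinates of a three-element circuit satisfy a linear relation with coefficients $\pm1$. Since the interfaces at a node are disjoint, sign changes turn all these relations into zero sums. Sign changes preserve the three kinds of space. We thus have a tree of spaces; put $L'=p_G(\hat L)$.

By (R2), lemma 3.5, and gluing, every vector of $\hat L$ has a rounding in $\hat L$. It follows that every integer vector of $L'$ lifts to an integer vector of $\hat L$, and that every vector of $L'$ has a rounding in $L'$. Let $x\in L'$ have minimal nonempty support, scaled so that $\max_e|x_e|=1$. A rounding of $x$ is a nonzero $0,\pm1$ vector supported within the support of $x$, and so is proportional to $x$. By (R1), $L'$ is regular.

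Take orthogonal complements in theorem 2.3(iii). The cocycles of $M(L)$ are then the restrictions to $G$ of the vectors $d\in GF(2)^{\hat G}$ that restrict to a cocycle of every $M_v$. By (R3), each integer vector of $\hat L$ reduces to such a $d$.

Conversely, given such a $d$, choose for each $v$ a $0,\pm1$ vector $z_v\in L_v$ reducing to $p_{G_v}(d)$. On an interface, the adjacent vectors have the same support and so are equal or opposite. (On three elements, each is zero or has one $+1$ and one $-1$.) Working outward from a root, replace $z_v$ by $-z_v$ where necessary. The vectors then form an integer vector of $\hat L$ reducing to $d$.

By (R3), $M(L')$ and $M(L)$ have the same cocycles, so they are equal. By (R4), sign changes on $G$ carry $L'$ to $L$. Making these changes in the spaces $L_v$ completes the proof. □

Gluing alone may multiply the numbers of scenarios at different nodes. A further use of lemma 3.1 makes them add.

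**Theorem 3.7** *Every vector in a regular space has a random rounding with at most $5N^2$ scenarios on the first $N$ coordinates, for every $N$.*

**Proof:** Let $x\in L\subseteq\mathbb R^G$, where $G=\{1,\dots,n\}$. Take the tree of lemma 3.6 and lift $x$ to $\hat x\in\hat L$. For each $e\in G$, attach a new leaf labeled $e$ to the node containing $e$, by an edge with interface $\{e\}$. Call the enlarged tree $\mathcal T$. At each original node $v$, the interfaces now partition $G_v$.

*Step 1: roundings at the nodes.* Order the edges at $v$ by the smallest label lying beyond them, putting last those with no label beyond them. Order $G_v$ by running through the interfaces in this order, postponing one element of each three-element interface to the very end.

For this order, there is a random rounding $Z_v$ of $p_{G_v}(\hat x)$ with at most $m^2-m+2$ scenarios on any initial segment of length at most $m$, for every $m\ge6$. For tensions and circulations, use lemmas 3.3 and 3.4. In dimension at most five, a vector is determined by at most five fixed coordinates, so there are at most $32=6^2-6+2$ roundings altogether. Two coordinates of a three-element interface determine the third. Consequently,

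$$Z_v\text{ has at most }4d^2-2d+2\text{ scenarios on its first }d\text{ interfaces, for }d\ge3.\tag{3}$$

*Step 2: a polytope of distributions.* Let $R_v$ be the set of values of $Z_v$. Let $Q$ be the polytope of families of probability distributions, one on each $R_v$, that agree on the interfaces between original nodes. By lemma 3.5, the distributions of the $Z_v$ form a point $q\in Q$.

Gluing shows that the vertices of $Q$ are its families of point masses. We identify them with the vectors $y\in\hat L$ such that $p_{G_v}(y)\in R_v$ for all $v$. A face of $Q$ is obtained by forbidding some members of the sets $R_v$. Put $\psi(y)=p_G(y)$. If a random vertex $W$ has mean $q$, then $\psi(W)$ is a random rounding of $x$.

It remains to verify the hypothesis of lemma 3.1 with $\ell(N)=5N^2$. For $N\le7$, the trivial bound $2^N$ suffices. Fix $N\ge8$.

*Step 3: local data determine $\Pi_N(F)$.* Let $\mathcal T_N$ be the smallest subtree containing the leaves $1,\dots,N$. Call its nodes of degree at least three *branch nodes*, and let their degrees in $\mathcal T_N$ be $d_1,\dots,d_r$. Then

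$$r\ge1,\qquad\sum_i(d_i-2)=N-2,\qquad d_i\le N-r+1.\tag{4}$$

The leaves and branch nodes divide $\mathcal T_N$ into $N+r-1$ paths.

Cut every edge of $\mathcal T_N$ that meets one of its leaves or branch nodes. Apart from the $N$ isolated leaves, $\mathcal T$ falls into *pieces* of two kinds:

- There are $r$ pieces containing a branch node. The cut edges of the $i$-th piece are the first $d_i$ edges at that node, since these are the edges with a label at most $N$ beyond them.
- There are at most $N+r-1$ other pieces, each meeting exactly two cut edges.

The *boundary* of a piece is the union of the interfaces of its cut edges. For a nonempty face $F$ and a piece $\rho$, let $Y_\rho(F)$ be the set of restrictions of vertices of $F$ to the boundary of $\rho$. For the first kind of piece, this set has at most $4d_i^2-2d_i+2$ members, by (3). For the second kind it has at most nine, since each interface takes at most three values.

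Choose one member of every $Y_\rho(F)$, with the choices agreeing across cut edges. On each piece, use a vertex of $F$ that has the chosen boundary values. These partial vectors fit together and use no forbidden member of any $R_v$, so they form a vertex of $F$. Conversely, every vertex of $F$ gives such a choice. Each of the coordinates $1,\dots,N$ lies in a boundary. Hence the sets $Y_\rho(F)$ determine $\Pi_N(F)$.

*Step 4: counting.* Along a chain of nonempty faces, the sets $Y_\rho(F)$ decrease and remain nonempty. The number of distinct sets $\Pi_N(F)$ is therefore at most

$$1+\sum_{i=1}^r(4d_i^2-2d_i+1)+8(N+r-1).$$

Since $4d^2-2d+1=(d-2)(4d+6)+13$, it follows from (4) that this is at most

$$4N^2+6N+2+(r-1)\big(21-4(N-2)\big).$$

For $N\ge8$ the last term is nonpositive, and $4N^2+6N+2\le5N^2$. □

## 4 Extension to infinite dimensional linear systems

### 4.1 Total unimodularity

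The bounds of section 3 do not depend on the number of variables, so they survive passage to the limit.

**Theorem 4.1** *Let $S$ be given by (1) with $A$ totally unimodular. Fix $x\in S$ and a list. Then there is a lottery $Z$ for $x$ such that $Z_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ for all $j$, and*

$$\kappa(Z,J_N)\le5N^2\qquad\text{for all }N\ge1.$$

*The bound can be replaced by $N^2-N+2$ for a network system, and by $1+N(N+1)/2$ for a deterministic dynamic program.*

**Proof:** Let $A_n$ be the leading $n\times n$ submatrix of $A$. The space $L_n=\{(y,A_ny):y\in\mathbb R^n\}$ is the row space of $[\,I\ \ A_n^{\mathsf T}\,]$, so it is regular. Order its coordinates so that the listed variables with index at most $n$ come first, in the order of the list. Apply theorem 3.7 to $(p_n(x),A_np_n(x))$. Let $Z^n$ be the $y$-part of the resulting random rounding, extended by $Z^n_j=\lfloor x_j\rfloor$ for $j>n$.

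All the $Z^n$ take values in the compact metrizable space $\prod_j\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$. A subsequence converges in distribution to some $Z$, and along it the probability of every event involving finitely many coordinates converges. Hence $\mathbf EZ=x$. Also $0\le Z\le u$, because the bounds are integers. Every scenario of $Z$ on $J_N$ is a scenario of all sufficiently late $Z^n$ in the subsequence. Thus $\kappa(Z,J_N)\le5N^2$.

Now fix a row $i$, and put $t_m=\sum_{j>m}|a_{ij}|x_j$. Since $\mathbf E\sum_j|a_{ij}|Z_j=t_0<\infty$, the row converges absolutely at $Z$ almost surely. For $n\ge i$, the sum $\sum_{j\le n}a_{ij}Z^n_j$ is the floor or ceiling of its mean. That mean is within $t_n$ of the integer $b_i$, and its floor and ceiling lie weakly on the same side of $b_i$. Therefore

$$\mathbf E\Big|\sum_{j\le n}a_{ij}Z^n_j-b_i\Big|\le t_n.$$

For $m\le n$, dropping the terms with $m<j\le n$ gives

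$$\mathbf E\Big|\sum_{j\le m}a_{ij}Z^n_j-b_i\Big|\le t_n+(t_m-t_n)=t_m.$$

Let $n\to\infty$ along the subsequence, and then let $m\to\infty$. By Fatou's lemma, $Z$ satisfies row $i$ almost surely. There are countably many rows, so $Z\in S$ almost surely.

For a network system, $L_n$ is the kernel of $[\,A_n\ \ {-I}\,]$. Appending the negative of the sum of the rows gives a node-arc incidence matrix. Thus $L_n$ is a circulation space, and lemma 3.4 can replace theorem 3.7.

For a dynamic program, keep the arcs leaving nodes $0,\dots,n$, and merge all higher nodes into a sink. Apply lemma 3.2 to the resulting unit flow, with the listed arcs first, and pass to a limit as above. Each conservation equation involves finitely many arcs and holds for all large $n$, so it holds in the limit. □

We can now answer the question of the introduction in terms of extreme points.

**Corollary 4.2** *Let $S$ be given by (1) with $A$ totally unimodular. Suppose every row of $A$ has finite support and $S\subseteq[0,1]^\infty$. Then every $x\in S$ lies in the closed convex hull of a compact set $V\subseteq E$ such that*

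$$p_N(V)\subseteq E_N\quad\text{and}\quad|p_N(V)|\le5N^2\qquad\text{for all }N\ge1.$$

**Proof:** Use the list $1,2,\dots$, and let $V$ be the support of the distribution of $Z$. Since $S$ is closed, $V\subseteq S$. The members of $p_N(V)$ are exactly the scenarios of $Z$. A $0,1$ vector is extreme in any convex subset of the unit cube that contains it, which gives both inclusions. Finally, the mean of $Z$ lies in the closed convex hull of its support. □

**Remark:** The restriction to the unit cube is needed for a statement about extreme points. Consider $x_0=x_1+\dots+x_m$ with $0\le x_k\le2^k$ for $1\le k\le m$. Its extreme points have distinct values of $x_0$, and a generic feasible point needs $m+1$ of them. Thus there is no uniform bound even for one coordinate.

### 4.2 Lower bounds

All the examples below are compact subsets of the unit cube. If $x$ lies in the closed convex hull of a set $V$ of integer solutions, then it has a lottery on $\overline V$ (Phelps, 2001, proposition 1.2), and $\overline V$ has the same finite projections as $V$. Lower bounds for lotteries therefore also apply to the sets in corollary 4.2.

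Consider first an equipment replacement problem. One machine, bought in period 0, is on hand. In each period $t\ge1$ the current machine is kept or replaced. For $s<t$, let $k_{st}$ and $r_{st}$ indicate that a machine bought in period $s$ is kept, respectively replaced, in period $t$. Let $k_{tt}$ indicate a purchase, with $k_{00}=1$. The constraints are

$$k_{st}+r_{st}=k_{s,t-1}\quad(0\le s<t),\qquad k_{tt}=\sum_{s<t}r_{st}\quad(t\ge1),\tag{5}$$

with all variables between zero and one. This is a deterministic dynamic program with nodes $(s,t)$ and source $(0,1)$. The arc $k_{st}$ leads from $(s,t)$ to $(s,t+1)$, and the arc $r_{st}$ leads from $(s,t)$ to $(t,t)$.

**Theorem 4.3** *System (5) has a feasible point for which every lottery has at least $1+N(N+1)/2$ scenarios on $k_{11},\dots,k_{NN}$, for every $N$. Under a suitable enumeration of all the variables, every lottery for this point has at least $(\frac12-o(1))N^2$ scenarios on the first $N$ coordinates.*

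**Proof:** Proceeding period by period, choose each $r_{st}$ in $(0,k_{s,t-1})$, outside the rational span of 1 and the earlier choices. Define the $k_{st}$ by (5). They remain positive, and $\sum_{s\le t}k_{st}=1$ for each $t$, so the process continues and gives a feasible point.

In an integer solution,

$$r_{st}=k_{ss}\,k_{tt}\prod_{s<i<t}(1-k_{ii}).$$

Suppose a lottery has $K$ scenarios on the first $N$ purchases. Then 1 and each of the $N(N+1)/2$ chosen numbers $r_{st}$ with $t\le N$ is a sum of some of the $K$ scenario probabilities. These numbers are linearly independent over $\mathbb Q$, so $K\ge1+N(N+1)/2$.

For the second claim, enumerate the purchases in order, and insert the $2t$ other variables of period $t$ just after purchase number $t^3$. The first $N$ coordinates then include the first $N-O(N^{2/3})$ purchases. □

The inheritance argument of Cross, Romeijn, and Smith uses total unimodularity only to obtain integer extreme points for the finite projections. It is natural to ask whether that weaker property suffices here. Recall that the *algebraic projections* of a lower block-triangular system retain only its first blocks of variables and constraints. They are *extendable* if each of their solutions continues to a solution of the whole system.

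**Theorem 4.4** *There is a lower block-triangular system with integer data and variables in $[0,1]$ whose algebraic projections are extendable and have integer extreme points, but which has a feasible point for which every lottery has at least $2^{N-2\sqrt N}$ scenarios on the first $N$ coordinates, for every $N$.*

**Proof:** Use variables $q_t$ for $t\ge1$, and $y_w$ for nonempty binary words $w$. With $y_\emptyset=1$, impose

$$y_{w0}+y_{w1}=y_w\quad(|w|=t-1),\qquad q_t=\sum_{|w|=t-1}y_{w1}\qquad(t\ge1).$$

Let each $q_t$, with its bounds, form a block. Just after $q_{4^t}$, insert a block consisting of the $2^t$ variables with $|w|=t$ and the equations of period $t$.

In an algebraic projection, the last included block of $y$-variables ranges over a standard simplex and determines all variables of its own and earlier periods. The remaining $q_t$ range over a cube. Hence the extreme points are integer. Any solution extends by choosing the further $q_t$ arbitrarily and setting $y_{w1}=q_ty_w$ and $y_{w0}=(1-q_t)y_w$ in the remaining periods.

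Take $q_t=\frac12$ and $y_w=2^{-|w|}$. In an integer solution, $y_w=1$ exactly when $w$ is an initial segment of $q_1q_2\cdots$. Every lottery therefore gives positive probability to all $2^m$ values of $(q_1,\dots,q_m)$. At most $2\sqrt N$ of the first $N$ coordinates are $y$-variables. □

The lottery of theorem 4.1 depends on the list. This dependence cannot be removed, even for dynamic programs.

**Theorem 4.5** *There is a deterministic dynamic program with a feasible point $x$ such that, for every lottery $Z$ for $x$ and every $N$, some set $J$ of $N$ coordinates has $\kappa(Z,J)=2^N$.*

**Proof:** For each $n$ and each nonempty $\Gamma\subseteq\{1,\dots,n\}^2$, form a block with an entry node, $n$ left nodes, $n$ right nodes, and an exit node. An arc $\alpha_i^\Gamma$ joins the entry to left node $i$, and an arc $\beta_j^\Gamma$ joins right node $j$ to the exit. Left node $i$ is joined to right node $j$ when $(i,j)\in\Gamma$. Connect all the blocks in series. Let $x$ send $1/|\Gamma|$ along each path through the block of $\Gamma$.

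Let $Z$ be a lottery for $x$. It uses both $\alpha_i^\Gamma$ and $\beta_j^\Gamma$ with probability at least $n^{-2}$ if $(i,j)\in\Gamma$, and never otherwise. Fix $n$, and draw $m=2n^4$ independent samples of $Z$. The probability that some $(i,j)\in\Gamma$, for some $\Gamma\subseteq\{1,\dots,n\}^2$, is missed by all the samples is at most

$$n^2\,2^{n^2}(1-n^{-2})^m\le n^2\,2^{n^2}e^{-2n^2}<1.$$

We can therefore fix integer solutions $z^1,\dots,z^m$ that miss no such pair, and all of whose finite projections are scenarios of $Z$.

For each arc $e$ put $X_e=\{l:z^l_e=1\}$, and let $\mathcal X$ be the family of these subsets of $\{1,\dots,m\}$. We have $(i,j)\in\Gamma$ exactly when the sets belonging to $\alpha_i^\Gamma$ and $\beta_j^\Gamma$ intersect. Each $\Gamma$ is thus determined by a sequence of $2n$ members of $\mathcal X$. Hence

$$|\mathcal X|^{2n}\ge2^{n^2}-1,\qquad\text{so}\qquad|\mathcal X|\ge2^{(n-1)/2}.$$

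By the lemma of Sauer (1972) and Shelah (1972), a family of more than $\sum_{i<d}\binom mi$ subsets of an $m$-element set induces every subset on some $d$-element set. For $d=2^N$ this threshold is polynomial in $n$, so $|\mathcal X|$ exceeds it when $n$ is large. Label the resulting $d$ samples by the members of $\{0,1\}^N$. For each $k\le N$, there is an arc $e_k$ used by exactly those labeled samples whose $k$-th digit is 1. All $2^N$ scenarios occur on $J=\{e_1,\dots,e_N\}$. □

### 4.3 An application in multi-product production planning

Suppose finitely many products share one facility over an infinite horizon. Let $P_{it}$, $I_{it}$, and $d_{it}$ be the production, closing inventory, and demand of product $i$ in period $t$, with $I_{i0}=0$. Let $R_t$ be total production in period $t$. A plan is feasible if, for all $i$ and all $t\ge1$,

$$I_{i,t-1}+P_{it}-I_{it}=d_{it},\qquad R_t-\sum_iP_{it}=0,$$

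$$0\le P_{it}\le\overline P_{it},\qquad0\le I_{it}\le\overline I_{it},\qquad0\le R_t\le\overline R_t.$$

Fractional plans arise, for example, when further linear constraints on budgets or emissions need hold only in expectation. Let the cost be a discounted sum of nonnegative concave functions, on $[0,\infty)$, of the individual variables.

**Theorem 4.6** *Suppose the demands and bounds are integers. Then every feasible plan is the mean of a random feasible integer plan with the following properties. Each variable is rounded up or down, and the expected cost is at most the cost of the given plan. For every $N$, the schedule $(R_1,\dots,R_N)$ takes at most $N^2-N+2$ values, whatever the number of products.*

**Proof:** Each variable has coefficient $+1$ in at most one equation and $-1$ in at most one equation, so this is a network system. Apply theorem 4.1 with the list $R_1,R_2,\dots$. The cost bound follows by applying Jensen's inequality to each term and summing. □
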